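# DRIFTING TOWARD THE NOISE: A SWITCHING BANDIT THAT SEPARATES ANO FROM ADAM AT ε = 0

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy can follow a changing task only if it keeps trying the actions it has abandoned. The Ano optimizer was designed for such tasks, but its analysis gives only a constant-factor gain over Adam in per-step progress, which a larger learning rate also supplies. We construct an example in which the advantage survives tuning. The example is softmax policy gradient with an exact baseline on a two-armed Gaussian bandit whose arms swap every $T$ steps. Both optimizers use constant hyperparameters and $\varepsilon=0$, without weight decay or bias correction. For every learning rate and all $\beta_1^2<\beta_2<1$, Adam's long-run probability of pulling the worse arm is exactly $1/2$. For $\beta_1\ge0.9$, $\beta_2$ close enough to $1$ and large $T$, Ano achieves $\tilde O(T^{-1/3})$. The cause is a drift toward regions of larger gradient noise, which pulls a saturated policy back. This drift also limits how fast Ano's second-moment estimate may adapt. As $\beta_1\to1$, at small learning rates, Ano tracks if the estimate's relaxation time exceeds an explicit threshold of about $2.4$ momentum windows. Below that threshold its error is $1/2$ as well.

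## 1 INTRODUCTION

Optimizers for reinforcement learning are often compared by their response to a given gradient stream. Anonymous (2027) take this approach to motivate Ano, which replaces Adam's update $m_k/\sqrt{v_k}$ (Kingma & Ba, 2015) by $|g_k|\operatorname{sign}(m_k)/\sqrt{v_k}$. Under fixed Gaussian gradient statistics, they find that Ano advances about three times faster along the signal. They also introduce the Active Contraction Accumulator (ACA), a second-moment estimate that recovers from bursts sooner than Adam's exponential moving average (EMA).

We ask how far these two advantages can be pushed. Tripling Adam's learning rate also triples its per-step progress, so the first does not exhibit a problem on which Ano beats tuned Adam. The second suggests that faster recovery is better, without saying where this stops being true.

We answer both questions in a setting where the optimizer influences its own noise. As a softmax policy saturates, its typical gradient shrinks exponentially in the logit. A scale-invariant optimizer nevertheless keeps taking full-size steps, and each step changes the scale of the gradients that follow. In Adam, this feedback never pushes the policy back toward exploration. In Ano it can, and the push does not fade as the policy saturates.

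**Contributions.** All results concern the bandit and the $\varepsilon=0$ optimizers defined in Section 2.

- **We prove a lower bound for Adam at every learning rate.** Whenever $\beta_1^2<\beta_2<1$, its long-run error under periodic switching equals that of a coin flip. This includes RMSprop (Section 2).
- **We prove that Ano tracks the same bandit.** For $\beta_1\ge0.9$, a slow enough accumulator and large $T$, its error is $\tilde O(T^{-1/3})$, with no entropy bonus, projection or restart (Section 3.1).
- **We locate a sharp speed limit for the accumulator.** For $\beta_1$ near $1$ and small learning rates, crossing it turns tracking into failure. The ACA crosses it earlier than the EMA (Section 3.2).

## 2 WHERE LINEAR MOMENTUM COSTS PLASTICITY

**Notation.** Let $p(x)=1/(1+e^{-x})$, and let $s(x)=p(-|x|)$ be the probability of the less likely arm. We write $\alpha=1-\beta_1$ and $\gamma=1-\beta_2$. The standard Gaussian density is $\varphi$.

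**Assumption 2.1 (Switching bandit).** Fix $\Delta\in(0,1]$ and a deterministic sequence $\omega_k\in\{\pm1\}$. At step $k$, the mean reward of arm 1 exceeds that of arm 0 by $\omega_k\Delta$. Rewards carry independent $\mathcal N(0,1)$ noise. The learner draws $a_k\sim\mathrm{Bernoulli}(p(x_{k-1}))$, receives reward $Y_k$, and forms the unbiased policy gradient
$$g_k=(Y_k-\bar Y_k)\big(a_k-p(x_{k-1})\big),$$
where $\bar Y_k$ is the policy's current mean reward. Switching is *$T$-periodic* if $\omega_k$ changes sign every $T$ steps.

The optimizers start from $x_0=m_0=v_0=0$, set $m_k=\beta_1m_{k-1}+\alpha g_k$, and ascend by $x_k=x_{k-1}+\eta u_k$. The updates are
$$u_k^{\rm Adam}=\frac{m_k}{\sqrt{v_k}},\qquad u_k^{\rm Ano}=\frac{|g_k|\operatorname{sign}(m_k)}{\sqrt{v_k}},$$
and the accumulators are
$$\text{EMA: } v_k=\beta_2v_{k-1}+\gamma g_k^2,\qquad \text{ACA: } v_k=\beta_2v_{k-1}+\gamma g_k^2\operatorname{sign}(g_k^2-v_{k-1}).$$
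Adam uses the EMA. We analyze Ano with either accumulator.

**Definition 2.2 (Tracking error).** The expected fraction of pulls of the worse arm is
$$\mathrm{Err}_N=\frac1N\sum_{k=1}^N\mathbb E\,p(-\omega_kx_{k-1}).$$
The dynamic regret is $\Delta N\,\mathrm{Err}_N$.

**Theorem 2.3 (Adam does not track).** *Under Assumption 2.1 with $T$-periodic switching, for every $T\ge1$, every $\eta>0$, and all $\beta_1\ge0$ with $\beta_1^2<\beta_2<1$, Adam satisfies $\lim_{N\to\infty}\mathrm{Err}_N=1/2$.*

**Why linearity works against Adam.** Adam's momentum stores future displacement. A step toward lower noise makes later denominators smaller, so the stored displacement grows. A step toward higher noise makes it shrink. Both cases favor low noise, whatever the step size. Here low noise means a saturated policy, and the gradient signal there is exponentially too weak to compensate. Appendix B turns this observation into a submartingale argument.

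## 3 ANO: DRIFTING BACK TOWARD THE NOISE

Ano responds to the noise scale in two competing ways. When it moves toward higher noise, fresh gradients overturn its momentum sooner, which shortens the run. But $|g_k|$ rises before $v_k$ does, which speeds the run up. We determine when the second effect wins.

### 3.1 Tracking Without Regularization

**Theorem 3.1 (Ano tracks).** *There is an absolute constant $\kappa_0>0$ with the following property. Under Assumption 2.1, run Ano with either accumulator, $\beta_1\in[0.9,1)$ and $0<1-\beta_2\le\kappa_0(1-\beta_1)$. There are $\eta_0,c,C>0$, depending only on $(\beta_1,\beta_2,\Delta)$, such that for all $\eta\le\eta_0$,*
$$\mathrm{Err}_N\le C\log^4(1/\eta)\Big(\eta+\frac{S+1}{\eta^2N}\Big),\qquad \liminf_{N\to\infty}\mathrm{Err}_N\ge\frac{c\,\eta}{\log^2(1/\eta)}.\tag{1}$$
*Here $S$ is the number of switches in the first $N$ steps, and their timing is arbitrary.*

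For $T$-periodic switching with $T\ge\eta_0^{-3}$, the choice $\eta=T^{-1/3}$ gives
$$\limsup_{N\to\infty}\mathrm{Err}_N\le CT^{-1/3}\log^4T.$$
The ratio between the errors of tuned Adam and tuned Ano is therefore unbounded in $T$. The second bound in (1) is the price: Ano never commits fully, even when the arms stay fixed.

### 3.2 A Speed Limit for the Accumulator

Write either accumulator as $v_k=v_{k-1}+\gamma H(v_{k-1},g_k)$, and let $\bar H(v)=\mathbb EH(v,G)$ for $G\sim\mathcal N(0,1)$. Then
$$\bar H^{\rm EMA}(v)=1-v,\qquad \bar H^{\rm ACA}(v)=1-v-2\,\mathbb E[G^2\mathbf 1\{G^2<v\}].$$
In both cases $\bar H'\le-1$. Let $v_*$ be the unique zero of $\bar H$, and put $\lambda=-\bar H'(v_*)$. For the EMA, $v_*=\lambda=1$. For the ACA, $v_*\approx0.73$ and $\lambda=1+2\sqrt{v_*}\,\varphi(\sqrt{v_*})\approx1.47$. The accumulator's relaxation time is $1/(\lambda\gamma)$, while the momentum window is $1/\alpha$.

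Define
$$I(z)=\int_0^1\rho^{z-1}\arcsin\rho\;d\rho-\frac\pi4 .$$
This function decreases strictly from $I(0)=\frac\pi2\log2-\frac\pi4>0$ to $-\pi/4$. Its unique zero is $z_*\approx0.418$.

**Theorem 3.2 (Sharp threshold).** *Under Assumption 2.1, fix an accumulator and $\kappa>0$ with $\kappa\lambda\ne z_*$. Run Ano with $1-\beta_2=\kappa(1-\beta_1)$. For every $\beta_1$ sufficiently close to $1$, there is $\eta_0>0$ such that for all $\eta\le\eta_0$:*

*(a) if $\kappa\lambda<z_*$, then (1) holds, with constants depending only on $(\beta_1,\beta_2,\Delta)$;*

*(b) if $\kappa\lambda>z_*$, then $\mathrm{Err}_N\to1/2$ under $T$-periodic switching, for every $T$.*

The critical value of $\kappa$ is about $0.42$ for the EMA and $0.28$ for the ACA. Between these values, replacing the EMA by the ACA destroys tracking.

### 3.3 One Coefficient Decides Both Results

**Definition 3.3 (Noise drift).** Start Ano from state $(m,v)$ and feed it i.i.d. standard Gaussians $G_1,\dots,G_\ell$. With $U_1,\dots,U_\ell$ denoting its updates, set
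$$\Lambda_\ell(m,v)=\sum_{1\le j<i\le\ell}\mathbb E\big[U_j\,(G_i^2-1)\,U_\ell\big].$$
A state is *admissible* if $|m|,\sqrt v\le e^{4\sqrt\ell}$. Ano is *noise-seeking* if, for some $c>0$, we have $\Lambda_\ell\ge c$ for all large $\ell$ and all admissible states. It is *noise-averse* if instead $\Lambda_\ell\le-c$.

The factor $G_i^2-1$ is the Gaussian score for a change of scale. Thus $\Lambda_\ell$ measures how earlier steps bias the current one by rescaling the gradients in between.

**Proposition 3.4 (Sign of the drift).** *Ano is noise-seeking under the conditions on $(\beta_1,\beta_2)$ in Theorems 3.1 and 3.2(a). It is noise-averse under those in Theorem 3.2(b).*

**Proposition 3.5 (Drift decides tracking).** *Under Assumption 2.1, fix $\beta_1\in(0,1)$ and $\beta_2\in[0.99,1)$, and let $\eta$ be sufficiently small. If Ano is noise-seeking, then (1) holds. If it is noise-averse, then $\mathrm{Err}_N\to1/2$ under $T$-periodic switching, for every $T$.*

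Theorems 3.1 and 3.2 follow from these propositions, since $\beta_2\ge0.99$ can be ensured in both.

| Result | Optimizer | Decay parameters | Learning rate | Long-run error |
|---|---|---|---|---|
| Theorem 2.3 | Adam, RMSprop | $\beta_1^2<\beta_2<1$ | any | $1/2$ |
| Theorem 3.1 | Ano | $\beta_1\ge0.9$, $\gamma\le\kappa_0\alpha$ | $T^{-1/3}$, $T$ large | $\tilde O(T^{-1/3})$ |
| Theorem 3.2(a) | Ano | $\beta_1$ near $1$, $\kappa\lambda<z_*$ | $T^{-1/3}$, $T$ large | $\tilde O(T^{-1/3})$ |
| Theorem 3.2(b) | Ano | $\beta_1$ near $1$, $\kappa\lambda>z_*$ | small | $1/2$ |

Table 1: What is proved under $T$-periodic switching.

## 4 RELATED WORK

**Adaptive optimizers.** The closest work is Anonymous (2027); the optimizer also appears in Kegreisz (2025). Their mechanistic arguments and stationarity bounds do not cover a moving objective in closed loop. Sahu et al. (2026) study trade-offs between Adam and SGD under non-stationarity. Several known failures of adaptive methods come from asymmetric gradients, which bias the update even at a frozen parameter (Reddi et al., 2018; Heilman & Mohanty, 2026; Kar, 2026). Our lower bound has a different cause. At a frozen logit and a fixed best arm, Adam's mean update points the right way, by the likelihood-ratio identity in Lemma A.1(a).

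**Policy gradient and plasticity.** Plain stochastic policy gradient converges on stationary bandits (Mei et al., 2023), with regret that depends sharply on the learning rate (Baudry et al., 2025; Lattimore, 2026). Normalized and natural variants can commit to a wrong arm (Mei et al., 2021). Lyle et al. (2023) show experimentally how Adam's moment estimates can destabilize learning after a task change. Dedicated algorithms such as Exp3.S achieve error $\tilde O(T^{-1/2})$ on switching bandits with bounded rewards (Auer et al., 2002), so our rate is not a new bandit upper bound.

**Noise-induced drift.** Chen et al. (2023) show that SGD can be attracted to sets where its noise vanishes. Drift from position-dependent speeds and turning rates is classical in the study of chemotaxis (Schnitzer, 1993). Our coefficient is a linear-response formula in the spirit of de Gennes (2004). The proofs use perturbed test functions (Kushner, 1984), a standard last-exit decomposition, and the sign coupling from Corollary B.6 of Anonymous (2027).

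**Positioning.** To our knowledge, this is the first separation of Ano from Adam that holds against every Adam learning rate. We also know of no earlier identification of Ano's noise-seeking drift or of its threshold.

## 5 LIMITATIONS

**Scale invariance is used.** At a fixed horizon, $\mathrm{Err}_N$ is continuous as $\varepsilon\downarrow0$, by Scheffé's lemma applied to the density of the gradient sequence. We do not treat fixed $\varepsilon>0$ with $N\to\infty$. The lower bound also does not cover Adam with weight decay, entropy regularization or schedules.

**The default configuration is not certified.** Ano's defaults $(0.92,0.99)$ have $\kappa=1/8$, which lies on the tracking side of the limiting threshold. We do not compute $\kappa_0$, $\eta_0$, or how close $\beta_1$ must be to $1$, so the theorems do not settle that particular pair.

**The model is small.** It has one parameter, Gaussian rewards and an exact baseline. We ran no experiments, and we do not claim that this mechanism explains Ano's reported gains in deep RL.

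## 6 CONCLUSION

On a switching bandit with $\varepsilon=0$, Ano's advantage over Adam grows from a constant factor to the difference between vanishing error and chance. The advantage comes from a lag: the gradient magnitude reacts to a change of scale before the accumulator does. Faster second-moment recovery shortens that lag. For long momentum windows and small learning rates, it removes the advantage at an explicit threshold.

## A APPENDIX ROADMAP AND SHARED ESTIMATES

Appendix B proves Theorem 2.3, Appendix C proves Proposition 3.4, and Appendix D proves Proposition 3.5.

Let $\mathcal F_k$ be the history through step $k$, $\mathbb E_k$ the corresponding conditional expectation, and $s_k=s(x_k)$. Positive constants $c,C$ may change between lines and never depend on time or on $(\omega_k)$. Both $\log p$ and $\log s$ are 1-Lipschitz.

Put $\theta=\max\{\beta_1,\sqrt{\beta_2}\}$ and $Z_k=\sum_{j\le k}\theta^{k-j}|g_j|$. For all optimizers considered, $|m_k|\le Z_k$ and $\sqrt{v_k}\le Z_k$.

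**Lemma A.1 (Gradient law).** *Let $K_x$ be the density of the gradient $g$ at logit $x$ and sign $\omega$. Let $s=s(x)$, and let $\varphi_s$ be the $\mathcal N(0,s^2)$ density.*

*(a) $\mathbb E|g|\le4s$, $\ \mathbb Eg^2\le2s$, $\ K_x\le1/s$, and $K_x(g)=e^{2\omega\Delta g}K_x(-g)$.*

*(b) $\|\partial_xK_x\|_1+\|\partial_x^2K_x\|_1\le C$, and*
$$\|K_x-\varphi_s\|_1+\big\|\partial_xK_x+\operatorname{sign}(x)(g^2/s^2-1)\varphi_s\big\|_1\le Cs.$$

*Proof.* Let $n_b$ be the $\mathcal N(\omega\Delta b^2,b^2)$ density. Conditioning on the arm gives, with $p=p(x)$,
$$K_x=p\,n_{1-p}+(1-p)\,n_p=(1-s)\,n_s+s\,n_{1-s}.$$
Part (a) follows directly.

For (b), we have $b\,\partial_bn_b=(g^2/b^2-1-\Delta^2b^2)\,n_b$. This function and $(b\partial_b)^2n_b$ are bounded in $L^1$ for $b\le1$. The first two derivatives of $\log p$ and $\log(1-p)$ are bounded, which gives the first claim.

Next, $n_s$ and $s\partial_sn_s$ are within $O(s)$ in $L^1$ of $\varphi_s$ and $(g^2/s^2-1)\varphi_s$, respectively. For $x\neq0$ we have $(\log s)'=-\operatorname{sign}(x)(1-s)$, and every other term of $K_x$ and $\partial_xK_x$ carries a factor $s$. At $x=0$ the claim is trivial, since $s=1/2$. □

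**Lemma A.2 (Collapse criterion).** *Suppose all steps satisfy $|x_k-x_{k-1}|\le h$. Suppose also that for each $L$ there are $n_0$ and $c>0$ such that, for all $k,n\ge1$, on $B_k=\{|x_k|\le L,\ Z_k\le L\}$,*
$$\mathbb P\big(x_j>L\text{ for all }k+n_0<j\le k+n_0+n\ \big|\ \mathcal F_k\big)\ge c/n.\tag{2}$$
*Then $\mathrm{Err}_N\to1/2$ under $T$-periodic switching.*

*Proof.* Let $E_{k,n}$ be the intersection of $B_k$ with the event in (2). Fix the endpoint $t=k+n_0+n$. If $E_{k,n}$ occurs, then $k$ lies at most $n_0$ steps before the last $j\le t$ at which $B_j$ holds. So at most $n_0+1$ events with endpoint $t$ occur together. Summing over $k,n\le N$ gives
$$c\log N\sum_{k\le N}\mathbb P(B_k)\le(n_0+1)(2N+n_0).$$
Hence $N^{-1}\sum_{k\le N}\mathbb P(B_k)\to0$. Lemma A.1(a) gives $\mathbb P(Z_k>L)\le C/L$. Since $L$ can be taken arbitrarily large, $N^{-1}\sum_{k\le N}\mathbb P(|x_k|\le L)\to0$ for every $L$.

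Divide time into blocks of length $2T$. If a block begins with $|x|>L+2Th$, one arm has probability at least $1-e^{-L}$ throughout it. That arm is worse for exactly $T$ steps, so the block's average error is within $e^{-L}$ of $1/2$. The expected fraction of other blocks tends to zero. Let $L\to\infty$. □

## B ADAM DOES NOT TRACK: PROOF OF THEOREM 2.3

Constants here may depend on $(\eta,\beta_1,\beta_2)$. Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|m_k|\le C\sqrt{v_k}$ for every gradient sequence. Steps are therefore bounded by a constant $h$.

For i.i.d. standard Gaussians $G_i$, define
$$\Gamma(v,s)=\mathbb E\sum_{j\ge1}\beta_1^j\Big(\beta_2^jv+\gamma s^2\sum_{i=1}^j\beta_2^{j-i}G_i^2\Big)^{-1/2},\qquad \Phi_k=x_k+\eta m_k\Gamma(v_k,s_k).$$
Thus $\Phi_k$ is Adam's expected long-run position under pure noise frozen at scale $s_k$. The function $\Gamma$ is nonincreasing in $s$ and at most $C/\sqrt v$. In particular, $|\Phi_k-x_k|\le C$.

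**Lemma B.1 (No restoring drift).** *If $x_k>h$, then $\Phi_{k+1}\ge\Phi_k+J$, where $|J|\le C$ and $|\mathbb E_kJ|\le Cs_k$. For each $R>0$ there is $c_R>0$ with*
$$\mathbb E_kJ^2\ge c_R\mathbf 1\{v_k\le Rs_k^2\}-Cs_k.$$

*Proof.* The function $s$ decreases on $(0,\infty)$, and $x_{k+1}-x_k$ has the sign of $m_{k+1}$. Hence
$$m_{k+1}\big[\Gamma(v_{k+1},s_{k+1})-\Gamma(v_{k+1},s_k)\big]\ge0.$$
The first inequality therefore holds with the bounded variable
$$J=\eta(\beta_1m_k+\alpha g_{k+1})\big[v_{k+1}^{-1/2}+\Gamma(v_{k+1},s_k)\big]-\eta m_k\Gamma(v_k,s_k).$$

Suppose first that $g_{k+1}\sim\mathcal N(0,s_k^2)$. The bracket is even in $g_{k+1}$, and $\beta_1$ times its mean equals $\Gamma(v_k,s_k)$. So $J$ has mean zero. Its odd part has magnitude at least $\eta\alpha|g_{k+1}|/\sqrt{v_{k+1}}$. If $v_k\le Rs_k^2$, its second moment is thus at least $\eta^2\alpha^2\,\mathbb E[G_1^2/(R+G_1^2)]$.

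By Lemma A.1(b), passing to the true law changes both moments by $O(s_k)$. □

**Lemma B.2 (Doubling the logit).** *Suppose $x_t=D$ is sufficiently large and $v_t\le1$. With conditional probability at least $\frac12-CD^{-1/2}$, Adam reaches a state with $x\ge2D$ and $v\le1$ while staying above $\sqrt D$.*

*Proof.* Condition on $\mathcal F_t$. Let $\tau$ be the first $k>t$ with $x_k\notin(\sqrt D,2D)$ or $|g_k|>1$. For $t\le k<\tau$ we have $v_k\le1$ and $s_k\le\delta:=e^{-\sqrt D}$.

We first bound the exit time. Let $\Xi_k=\log(v_k+s_k^2)$. Applying Jensen's inequality separately for each arm gives, for $t\le k<\tau$,
$$\mathbb E_k[\Xi_{k+1}-\Xi_k]\le(1-s_k)\log\Big(\beta_2+\frac{Cs_k^2}{v_k+s_k^2}\Big)+s_k\log\frac C{s_k^2}\le-c+C\,\mathbf 1\{v_k\le Rs_k^2\},$$
once the constant $R$ and then $D$ are large.

For $n>t$, let $\bar n=\mathbb E[\tau\wedge n-t]$. Let $\bar n_R$ be the expected number of $k\in[t,\tau\wedge n)$ with $v_k\le Rs_k^2$. Since $\Xi_t\le\log2$ and $\Xi_{\tau\wedge n}\ge-CD$, we get
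$$\bar n\le CD+C\bar n_R.$$
Before $\tau$, both $\Phi_k$ and $\Phi_k+J$ are positive and $O(D)$. Squaring in Lemma B.1 gives
$$\mathbb E_k[\Phi_{k+1}^2-\Phi_k^2]\ge c_R\mathbf 1\{v_k\le Rs_k^2\}-CD\delta,$$
so $\bar n_R\le CD^2+CD\delta\,\bar n$. Because $D\delta\to0$, the two bounds imply $\mathbb E[\tau-t]\le CD^2$.

Lemma A.1(a) now gives $\mathbb P(|g_\tau|>1)\le CD^2\delta$. Optional stopping in Lemma B.1 gives $\mathbb Ex_\tau\ge D-C$. Since $x_\tau\le2D+h$,
$$\mathbb P\big(x_\tau>\sqrt D,\ |g_\tau|\le1\big)\ge\frac{D-C-\sqrt D}{2D+h}-CD^2\delta\ge\frac12-\frac C{\sqrt D}.$$
On this event, $x_\tau\ge2D$ and $v_\tau\le1$. □

*Proof of Theorem 2.3.* Fix $L$ and a large $D_0\ge\max\{L^2,h\}$. Start from $x\ge D_0$ and $v\le1$. By Lemma B.2, $i$ successive doublings occur with probability at least
$$\prod_{j<i}\Big(\frac12-\frac C{\sqrt{2^jD_0}}\Big)\ge c\,2^{-i}.$$
They take at least $2^i-1$ steps, during which $x>L$. So the logit stays above $L$ for $n$ steps with probability at least $c/n$.

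It remains to reach such a state from $B_k$. Suppose the next $n_0$ gradients all lie in $[\frac14,\frac12]$. After a bounded number of steps, $m\ge\frac18$ and $v\le1$, so $u\ge\frac18$. For $n_0$ large, this gives $x_{k+n_0}\ge D_0$. The logit stays in a fixed compact set during these steps, so this event has probability bounded below. Thus (2) holds, and Lemma A.2 applies. □

## C SIGN OF THE NOISE DRIFT: PROOF OF PROPOSITION 3.4

Throughout this appendix, the input is i.i.d. standard Gaussian, the initial state is admissible, $\beta=\beta_1$, and $\gamma\le1/100$. Constants $c,C$ are absolute. We always take $\ell$ large in terms of $(\alpha,\gamma)$, and all estimates are uniform over admissible states.

Both accumulators satisfy, for any input,
$$(1-3\gamma)v_{k-1}+\gamma g_k^2\le v_k\le(1-\gamma)v_{k-1}+\gamma g_k^2.\tag{3}$$
Indeed, the ACA falls below the EMA step only when $g_k^2\le v_{k-1}$, and then by at most $2\gamma g_k^2$.

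### C.1 Separating the Accumulator from the Momentum

**Lemma C.1 (Accumulator fluctuations).** *Let $d_n=v_n-v_*$ and $\zeta_i=H(v_*,G_i)$. For $n\ge\ell/2$, we have $\mathbb Ed_n^2\le C\gamma$, $\ \mathbb Ev_n^{-12}\le C$, and*
$$\mathbb E\Big|d_n-\gamma\sum_{i=1}^n(1-\gamma\lambda)^{n-i}\zeta_i\Big|\le C\gamma^{3/4}.$$

*Proof.* Since $\bar H'\le-1$ and $|H(v,G)|\le v+G^2$,
$$\mathbb Ed_n^2\le(1-\gamma)\mathbb Ed_{n-1}^2+C\gamma^2.$$
Admissibility then gives $\mathbb Ed_n^2\le C\gamma$ for all $n\ge\ell/4$.

By (3), $v_n$ is at least a constant times the average of the last $\lfloor1/\gamma\rfloor\ge100$ values of $G_i^2$. The chi-square moment formula gives the second claim.

For the third, write
$$d_n=(1-\gamma\lambda)d_{n-1}+\gamma(\zeta_n+e_n+e_n'),\qquad e_n=\bar H(v_{n-1})+\lambda d_{n-1}.$$
Then $e_n'$ is a martingale difference. Because $\bar H$ is Lipschitz, and smooth near $v_*$, we have $|e_n|\le Cd_{n-1}^2$. The conditional variance of $e_n'$ is at most
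$$4\,\mathbb E_{n-1}\big[G_n^4\,\mathbf 1\{G_n^2\text{ lies between }v_{n-1}\text{ and }v_*\}\big]\le C|d_{n-1}|.$$
Unroll the recursion from $\lceil\ell/4\rceil$. The $e_n$ contribute $O(\gamma)$ in $L^1$, and the $e_n'$ contribute $O(\gamma^{3/4})$ in $L^2$. Terms from earlier times vanish as $\ell\to\infty$. □

Extend $(G_i)$ independently to $i\le0$. For a lag $n$, put $j=\ell-n$ and
$$M=\sum_{i\ge0}\beta^iG_{j-i},\qquad X=\sum_{i=0}^{n-1}\beta^iG_{\ell-i},\qquad Q=\sum_{i=j+1}^\ell(G_i^2-1),\qquad A=\{|X|<\beta^n|M|\}.$$
Since $M$ and $X$ are independent Gaussians, $\mathbb P(A)=\frac2\pi\arcsin\beta^n\le\beta^n$. Define
$$P_n=\mathbb E\big[|G_jG_\ell|\,\mathbf 1_A\,Q\big],\qquad R_n=\mathbb E\Big[|G_jG_\ell|\,\mathbf 1_A\,Q\,\Big(\frac1{\sqrt{v_jv_\ell}}-\frac1{v_*}\Big)\Big].$$
The number $P_n$ depends only on $n$ and $\beta$.

**Lemma C.2 (Decomposition).** *As $\ell\to\infty$,*
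$$\Lambda_\ell=\frac1{v_*}\sum_{n\ge1}P_n+\sum_{n\le\ell/2}R_n+o(1),\qquad |R_n|\le C\sqrt{\gamma n}\,\beta^{n/6}.$$
*In particular, $\Lambda_\ell$ stays bounded.*

*Proof.* We have $\Lambda_\ell=\sum_{n=1}^{\ell-1}\mathbb E[U_jU_\ell Q]$ and $m_\ell=\beta^nm_j+\alpha X$. Flipping the signs of $G_{j+1},\dots,G_\ell$ negates $X$ and preserves $U_j$, $|U_\ell|$ and $Q$. Averaging over this flip gives
$$\mathbb E[U_jU_\ell Q]=\mathbb E\big[|U_jU_\ell|\,Q\,\mathbf 1\{|X|<\beta^n|m_j|/\alpha\}\big].$$

For fixed parameters, $\beta^n(m_j/\alpha-M)$ has $L^1$ norm $O(\beta^\ell e^{4\sqrt\ell})$. The variable $X$ is independent of $(m_j,M)$ and has density at most $1$. Also $|U_i|\le\gamma^{-1/2}$ by (3), and $\|Q\|_2=\sqrt{2n}$. By Cauchy–Schwarz, replacing every indicator by $\mathbf 1_A$ costs $o(1)$ in total. The same inequality and $\mathbb P(A)\le\beta^n$ show that $\sum P_n$ converges and that lags $n>\ell/2$ contribute $o(1)$.

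For $n\le\ell/2$, the mean value theorem and Lemma C.1 give
$$\Big\|\frac1{\sqrt{v_jv_\ell}}-\frac1{v_*}\Big\|_{3/2}\le C\,\big\||d_j|+|d_\ell|\big\|_2\,\big\|1+v_j^{-2}+v_\ell^{-2}\big\|_6\le C\sqrt\gamma.\tag{4}$$
Since $\|G_jG_\ell Q\|_6\le C\sqrt n$ and $\|\mathbf 1_A\|_6\le\beta^{n/6}$, Hölder's inequality bounds $R_n$. □

### C.2 The Momentum Term Is Positive

**Lemma C.3.** *We have $|P_n|\le C\beta^n$. If $\beta\ge0.9$, then $\sum_nP_n\ge0.04$. If $\beta\to1$ and $\beta^n\to\rho\in(0,1)$, then*
$$P_n\to\frac4{\pi^2}\Big(\arcsin\rho-\rho\sqrt{1-\rho^2}\Big).$$

*Proof.* Let $V=\operatorname{Var}X=\sum_{i<n}\beta^{2i}$. Given $X=w$, the variable $G_\ell$ is $\mathcal N(w/V,1-1/V)$. Define
$$f(w)=\mathbb E\big[|G_\ell|\,\big|\,X=w\big]\,\frac{\varphi(w/\sqrt V)}{\sqrt V},\qquad \Psi(b)=\mathbb E\big[|G_\ell|\mathbf 1\{|X|<b\}\big]=2\int_0^bf.$$
Multiplying $G_{j+1},\dots,G_\ell$ by $r$ changes $\Psi(b)$ to $r\Psi(b/r)$. The score of this rescaling at $r=1$ is $Q$. Differentiating gives, with $b=\beta^n|M|$,
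$$P_n=\mathbb E\big[|G_j|\,(\Psi(b)-b\Psi'(b))\big],\qquad \Psi(b)-b\Psi'(b)=-2\int_0^bwf'(w)\,dw.\tag{5}$$

*Bound and limit.* We have $\sqrt Vf(\sqrt Vy)\le(1+|y|)\varphi(y)$, so $|\Psi(b)-b\Psi'(b)|\le C\min\{1,b/\sqrt V\}$. Here $b/\sqrt V=t|\xi|$, where $t=\beta^n/\sqrt{1-\beta^{2n}}$ and $\xi=M\sqrt{1-\beta^2}$ is standard Gaussian. Thus $|P_n|\le C\min\{1,t\}\le C\beta^n$.

In the stated limit, $\sqrt Vf(\sqrt Vy)\to\sqrt{2/\pi}\,\varphi(y)$, and $\xi$ becomes independent of $G_j$. With $t=\rho/\sqrt{1-\rho^2}$, we obtain
$$P_n\to\frac4{\pi^2}\Big(\arctan t-\frac t{1+t^2}\Big),$$
which is the claimed value.

Now let $\beta\ge0.9$.

*Lag 1.* Here $\Psi(b)=\sqrt{2/\pi}\,(1-e^{-b^2/2})$. With $\Sigma=\operatorname{Var}M=1/(1-\beta^2)$, a Gaussian integral gives
$$q(r):=\frac{\mathbb E\big[|G_j|e^{-r^2M^2/2}\big]}{\mathbb E|G_j|}=\frac{\sqrt{1+r^2(\Sigma-1)}}{1+r^2\Sigma},\qquad P_1=\frac2\pi\big(1-q(\beta)+\beta q'(\beta)\big).$$
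Writing $y=\beta^2$,
$$q(\beta)=\sqrt{(1-y)(1-y+y^2)}\le\sqrt{0.19},\qquad -\frac{\beta q'(\beta)}{q(\beta)}=2y-\frac{y^2}{1-y+y^2}\le1.$$
Hence $P_1\ge\frac2\pi(1-2\sqrt{0.19})>0.08$.

*Lags $n\ge3$.* Let $\chi(a)=\mathbb E|G+a|$ for standard Gaussian $G$. For $a\ge0$ we have $\chi'(a)\le a\chi(0)$ and $\chi(a)\ge\max\{\chi(0),a\}$, where $\chi(0)<0.8$.

For any $n\ge2$, put $w_0=\sqrt{V(V-1)}$. Then $f(w)$ is proportional to $\chi(w/w_0)e^{-w^2/2V}$, so for $w\ge0$,
$$\frac{f'(w)}{f(w)}\le\frac w{w_0^2}\Big(\frac{\chi(0)}{\chi(w/w_0)}-(V-1)\Big).\tag{6}$$
If $n\ge3$, then $V-1\ge\beta^2+\beta^4>1$. Thus $f'\le0$, and $P_n\ge0$ by (5).

*Lag 2.* Now $V-1=\beta^2\ge0.81$. By (6), $f'\le0$ on $[w_0,\infty)$, and $f'(w)\le0.19\,wf(w)/w_0^2$ on $[0,w_0]$. The function $f$ is the convolution of $|g|\varphi(g)$ with a probability density, so $f\le\varphi(1)<1/4$. Since $w_0\le\sqrt2$, (5) gives
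$$P_2\ge-0.8\cdot2\cdot\frac{0.19}4\cdot\frac{\sqrt2}3>-0.04.$$
Adding the three cases proves the lemma. □

### C.3 The Threshold

*Proof of Proposition 3.4.* By Lemma C.3 and dominated convergence for Riemann sums,
$$\alpha\sum_nP_n\to\frac4{\pi^2}\int_0^1\Big(\arcsin\rho-\rho\sqrt{1-\rho^2}\Big)\frac{d\rho}\rho=\frac4{\pi^2}I(0)>0\qquad(\alpha\to0).$$
Together with $\sum_nP_n\ge0.04$, this gives $\sum_nP_n\ge c/\alpha$ on all of $\beta\in[0.9,1)$. Lemma C.2 gives $\sum_n|R_n|\le C\sqrt{\gamma/\alpha}\,/\alpha$. So Ano is noise-seeking whenever $\gamma/\alpha$ is below a small absolute constant $\kappa_0\le0.1$.

Next let $\gamma=\kappa\alpha$ and $\alpha\to0$, with $\ell$ sufficiently large at each $\alpha$. Take $\beta^n\to\rho\in(0,1)$. By Lemma C.1 and the Lindeberg central limit theorem,
$$\big(\sqrt\alpha M,\ \sqrt\alpha X,\ \sqrt\gamma Q,\ d_j/\sqrt\gamma,\ d_\ell/\sqrt\gamma\big)$$
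is asymptotically centered Gaussian. It is asymptotically independent of $(G_j,G_\ell)$, because each single input has vanishing weight.

The first two entries are sums of odd functions of the $G_i$. The last three, after the linearization in Lemma C.1, are sums of even functions. The two groups are therefore uncorrelated, and independent in the limit.

Homogeneity gives $\mathbb EH(v,rG)=r^2\bar H(v/r^2)$. Differentiating at $r=1$ and $v=v_*$ yields $\mathbb E[\zeta_1(G_1^2-1)]=2\lambda v_*$. The limiting covariance of the third and fifth entries is thus
$$\lim\ 2\lambda v_*\,\gamma\sum_{i<n}(1-\gamma\lambda)^i=2v_*(1-\rho^{\kappa\lambda}).$$
That of the third and fourth entries is zero.

We have $(v_jv_\ell)^{-1/2}-v_*^{-1}=-(d_j+d_\ell)/(2v_*^2)+o_{\mathbb P}(\sqrt\gamma)$. By (4), the integrand of $R_n$ is bounded in $L^{6/5}$, so expectations converge:
$$R_n\to-\frac4{\pi^2v_*}\,(1-\rho^{\kappa\lambda})\arcsin\rho .$$
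Lemmas C.2 and C.3 dominate the Riemann sums, and we conclude that
$$\alpha\Lambda_\ell\to\frac4{\pi^2v_*}\int_0^1\Big(\rho^{\kappa\lambda}\arcsin\rho-\rho\sqrt{1-\rho^2}\Big)\frac{d\rho}\rho=\frac{4\,I(\kappa\lambda)}{\pi^2v_*}.$$
This holds along every choice of sufficiently large $\ell$ and admissible states. The limit is positive if $\kappa\lambda<z_*$ and negative if $\kappa\lambda>z_*$. □

## D FROM DRIFT TO TRACKING: PROOF OF PROPOSITION 3.5

Constants now depend on $(\beta_1,\beta_2,\Delta)$ but not on $\eta$, which is taken sufficiently small. By (3), steps are at most $h=\eta/\sqrt\gamma$. Set $\ell=\lceil\log^2(1/\eta)\rceil$ and $W_k=Z_k/s_k$. Call a time $t$ *good* if $W_t\le\eta^{-4}$, and *bad* otherwise. At a good time, $(m_t/s_t,\,v_t/s_t^2)$ is admissible.

### D.1 Auxiliary Lemmas

**Lemma D.1 (Bad times are rare).** *If $w>0$ and $\log w$ is 1-Lipschitz, then $\mathbb E[w(x_t)\mathbf 1\{t\text{ bad}\}]\le C\eta^4\,\mathbb Ew(x_t)$.*

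*Proof.* By the definition of $Z_k$ and Lemma A.1(a),
$$W_{k+1}\le e^h\big(\theta W_k+|g_{k+1}|/s_k\big),\qquad \mathbb E_k|g_{k+1}|/s_k\le4.\tag{7}$$
So $r_k=\mathbb E[w(x_k)W_k]/\mathbb Ew(x_k)$ satisfies $r_0=0$ and $r_{k+1}\le e^{3h}(\theta r_k+4)$. For small $\eta$, this gives $r_k\le C$. Markov's inequality finishes the proof. □

**Lemma D.2 (Drift expansion).** *Let $t$ be good, $s=s_t$, and $\mu_t=\mathbb E_tu_{t+\ell}$. Then*
$$\mu_t=F_t-\eta\operatorname{sign}(x_t)\,\Lambda_\ell(m_t/s,\,v_t/s^2)+O\big(\eta\ell^4(\eta+s)\big),$$
*where $|F_t|\le C\ell s+\eta^2$. If $\omega_{t+1}=\dots=\omega_{t+\ell}=\omega$, then also $\omega F_t\ge cs-\eta^2$.*

*Proof.* Put $G_i=g_{t+i}/s$. By scale invariance, $u_{t+i}=U_i(G_1,\dots,G_i)$, where $U_i$ is the update map from Definition 3.3 started at $(m_t/s,v_t/s^2)$. Define $F_t$ as the mean of $U_\ell$ under the *frozen* law, in which all $\ell$ gradients are drawn at logit $x_t$.

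*Expansion.* Pass from the frozen law to the true law one step at a time, beginning with the earliest step. The $i$-th difference integrates $U_\ell$ against the true kernels before step $i$, the signed kernel $K_{x_{t+i-1}}-K_{x_t}$ at step $i$, and the frozen kernels afterwards.

We have $x_{t+i-1}-x_t=\eta\sum_{j<i}U_j=O(\eta\ell)$. By Lemma A.1(b), the signed kernel, written in the variable $G_i$, equals
$$-\eta\operatorname{sign}(x_t)\Big(\sum_{j<i}U_j\Big)(G_i^2-1)\,\varphi(G_i)$$
up to $O(\eta^2\ell^2+\eta\ell s)$ in $L^1$. Every other kernel is within $O(s+\eta\ell)$ of $\varphi$. Replacing all of them by $\varphi$ therefore costs $O(\eta\ell^2(s+\eta\ell))$. Summing over $i$ gives the expansion.

*Upper bound on $F_t$.* The density of $G_\ell$ is at most $1$. Replacing $m_t$ by $0$ thus changes $\operatorname{sign}(m_{t+\ell})$ with probability $O(\beta_1^\ell\eta^{-4})$, which changes $F_t$ by at most $\eta^2$. Make this replacement. Under pure Gaussian input, $U_\ell$ then has mean zero by symmetry. The frozen law is within $C\ell s$ of that input in total variation.

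*Lower bound on $F_t$.* Take $\omega=1$; the other case is symmetric. Conditioning on the gradient magnitudes fixes $|U_\ell|$. By Lemma A.1(a), the gradient signs are then independent, with means $\tanh(\Delta|g_{t+i}|)\ge0$. The sign of $m_{t+\ell}$ is an odd, nondecreasing function of these signs. Coupling them with fair signs shows that its conditional mean is nonnegative.

Choose a constant $R$ such that $Z_{t+\ell-1}\le R$ with frozen probability at least $1/2$. This is possible by Markov's inequality, since $t$ is good. The rare arm gives $|g_{t+\ell}|>R$ with probability at least $cs$, independently. Both events depend only on magnitudes. On their intersection, $\operatorname{sign}(m_{t+\ell})=\operatorname{sign}(g_{t+\ell})$, and $|U_\ell|\ge1$ by (3). The intersection therefore contributes at least $cs\tanh(\Delta R)$. □

We also use the following consequence of Taylor's theorem. For $k=t+\ell$ and $f$ with locally Lipschitz derivative,
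$$\mathbb E_t[f(x_k)-f(x_{k-1})]=\eta f'(x_t)\mu_t+O\Big(\eta^2\ell\sup_{|y-x_t|\le h\ell}|f''(y)|\Big).\tag{8}$$
Since $h\ell\to0$, any positive function with 1-Lipschitz logarithm changes by at most a factor $2$ over this window.

### D.2 The Noise-Seeking Case

At good times, Lemma D.2 and $c\le\Lambda_\ell\le C$ give
$$\operatorname{sign}(x_t)\,\mu_t\le C\ell s_t-c\eta.\tag{9}$$
If in addition $\omega$ is constant on the window, then
$$\omega\mu_t\ge c(s_t+\eta)\ \text{ when }\omega x_t\le0,\qquad \omega\mu_t\ge cs_t-C\eta\ \text{ when }\omega x_t>0.\tag{10}$$

*Step 1: the logit stays small.* Let $\nu=c_1/\ell$ for a small constant $c_1\le1$. Put $f(x)=\cosh((\nu|x|-1)_+)$ and $b_k=\mathbb Ef(x_k)$. Then $\nu(f-1)\le|f'|\le\nu f$ and $|f''|\le\nu^2f$. Wherever $f'\ne0$ we have $|x|\ge\ell$, so $\ell s(x)=o(\eta)$.

Combining (8), (9) and Lemma D.1 gives, for $k=t+\ell$,
$$b_k-b_{k-1}\le-c\eta^2\nu(b_t-1)+C(\eta^2\ell\nu^2+\eta^5)\,b_t\le c\eta^2\nu\,(1-b_t/2),$$
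provided $c_1$ is small. Since $b_t\ge b_{k-1}/2$, we have $b_k\le b_{k-1}$ whenever $b_{k-1}\ge4$. Also $b_k=1$ for $k\le\ell$, and $b_k\le2b_{k-1}$ always. Hence $b_k\le8$, and
$$\sup_k\mathbb E|x_k|\le C\ell.\tag{11}$$

*Step 2: errors decrease a potential.* Let $\psi(z)=\log(1+e^{-z})$, so that $\psi'(z)=-p(-z)$ and $0\le\psi''(z)\le s(z)$. Put
$$J_k=\psi(\omega_kx_k)-\psi(\omega_kx_{k-1}).$$
Call $k$ *regular* if $t=k-\ell\ge0$ and $\omega$ is constant on $(t,k]$. For regular $k$ and good $t$, apply (8) and (10). If $\omega_kx_t\le0$, then $p(-\omega_kx_t)\ge1/2$ and
$$\mathbb E_tJ_k\le-c\eta(s_t+\eta)+C\eta^2\ell s_t\le-c\eta^2.$$
If $\omega_kx_t>0$, then $p(-\omega_kx_t)=s_t$ and
$$\mathbb E_tJ_k\le-c\eta s_t^2+C\eta^2\ell s_t\le-\eta^2s_t+C\eta^3\ell^2.$$
Bad times contribute $O(\eta^5)$ by Lemma D.1. Thus every regular $k$ satisfies
$$\mathbb EJ_k\le-c\eta^2\,\mathbb E\,p(-\omega_kx_{k-1})+C\eta^3\ell^2.$$

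The sum of the $J_k$ telescopes between switches. Since $\psi(z)-\psi(-z)=-z$, a switch after step $k$ changes the potential by $\pm x_k$. By (11) and $\psi\ge0$,
$$\sum_{k\le N}\mathbb EJ_k\ge-C\ell(S+1).$$
At most $\ell(S+1)$ steps are not regular, and at each of them both $|J_k|$ and the error are at most $1$. Therefore
$$c\eta^2N\,\mathrm{Err}_N\le C\eta^3\ell^2N+C\ell(S+1),$$
which gives the first bound in (1).

*Step 3: Ano never commits.* Take $f(x)=2\log\cosh(x/2)\ge0$. Then $f'(x)=\operatorname{sign}(x)(1-2s(x))$ and $|f''|\le2s$. By (8), (9) and Lemma D.1,
$$\mathbb E[f(x_k)-f(x_{k-1})]\le C\eta\ell\,\mathbb Es_{k-\ell}-c\eta^2.$$
Summing gives $\liminf_NN^{-1}\sum_{k<N}\mathbb Es_k\ge c\eta/\ell$. The probability of the worse arm is always at least $s$, so the second bound in (1) follows.

### D.3 The Noise-Averse Case

Lemma D.2 now gives $\mu_t\ge c\eta$ at good times with $x_t\ge\ell$. Let $f(x)=e^{-\nu x}$ with $\nu=c_1/\ell$ and $c_1$ small, and define
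$$\Theta_t=\mathbb E_tf(x_{t+\ell-1})+\eta^4f(x_t)W_t.$$
By (7) and (8),
$$\mathbb E_t[\Theta_{t+1}-\Theta_t]\le f(x_t)\Big(-\eta\nu\mu_t+C\eta^2\ell\nu^2+\eta^4(C-cW_t)\Big).$$
Suppose $x_t\ge\ell$. At a good time, the first term dominates and the bracket is negative. At a bad time, the bracket is at most $C\eta-c<0$. So $\Theta$ is a nonnegative supermartingale while $x\ge\ell$.

Fix $L\ge\ell$; this suffices for (2). We have $\Theta_t\ge f(x_t)/2$ always, and $\Theta_t\le3f(x_t)$ at good times. By optional stopping, from a good time with $x_t\ge D$, the probability of ever returning to $(-\infty,L]$ is at most $6e^{-\nu(D-L)}$. Choose $D$ so that this is at most $1/2$.

Finally, start from $B_k$ and suppose that $g_{j+1}\in[s_j,2s_j]$ for the next $n_0$ steps. This event has probability at least $c^{n_0}$. By (7), $W_j\le C$ after a bounded number of steps. Moreover $m_{j+1}/s_j\ge\beta_1m_j/s_j+\alpha$ and $e^h\beta_1<1$, so the momentum becomes positive after a bounded number of steps and stays positive. From then on,
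$$u_{j+1}\ge\frac{s_j}{Z_{j+1}}\ge\frac1{\theta W_j+2}\ge c.$$
For $n_0$ large in terms of $L$ and $\eta$, the time $k+n_0$ is therefore good and $x_{k+n_0}\ge D$. Thus (2) holds, and Lemma A.2 gives $\mathrm{Err}_N\to1/2$. □
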